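# Kernel estimation of conditional Kendall's tau by leave-one-out averaging: short proofs of the finite-distance bounds and of the asymptotic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give elementary proofs of the pointwise bounds, the uniform bound and the joint asymptotic normality obtained by Derumigny and Fermanian for kernel estimators of conditional Kendall's tau. The stochastic error is written as a randomly weighted mean of ordinary kernel averages, and it inherits Bernstein's inequality from them. No exponential inequality for degenerate U-statistics or empirical processes is needed. The resulting bounds have explicit constants and hold for every sample size.

## 1. Introduction

Conditional Kendall's tau describes how the concordance of two variables varies with a covariate $\mathbf Z\in\mathbb R^p$. Its kernel estimators appear in Gijbels et al. [1], and Veraverbeke et al. [2] derived their limiting law from that of the conditional copula process. Up to diagonal terms, they are conditional U-statistics in the sense of Stute [3].

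Derumigny and Fermanian [4] studied these estimators directly. Their main result consists of three exponential bounds (Propositions 3, 4 and 6) and a joint central limit theorem (Proposition 9). We reprove all four.

The difficulty is that only about $nh^p$ observations matter at bandwidth $h$. The classical Bernstein inequality for U-statistics pairs the observations blindly, and it gives an exponent of order $nh^{2p}$. To reach $nh^p$, the proof in [4] isolates a degenerate U-statistic and applies a theorem of Major [5]. The uniform bound also relies on the empirical process inequalities of [6] and [7]. The limiting law is obtained through the joint normality of a numerator and a denominator, Lyapunov's condition and the delta method.

Later work follows the same routes. The bounds of [8] have exponents of order $nh^{2p}$ for statistics of order two, and [9] builds on the limit theorem of [4]. Uniform results based on U-processes are given in [10] and [11]. Other general inequalities for U-statistics are available [12, 13, 14], but they rest on decoupling or on the entropy method.

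Our observation is that, once one observation is frozen, the corresponding row of the double sum is an ordinary kernel average. The centered off-diagonal sum is a combination of the $n$ centered rows and of one more kernel average, with random nonnegative weights. The inequality $e^y\ge 1+y$ and Markov's inequality then transfer Bernstein's bound to the whole sum, at the cost of a factor two. This replaces Major's theorem, and an elementary chaining gives the uniform bound.

Several ingredients are borrowed. Averaging with *deterministic* weights is due to Hoeffding [15, Section 5], as is the rewriting of a V-statistic as a U-statistic; see also Janson [16]. The centering (1) and the Taylor estimate of the bias come from [4], and the chaining is Kolmogorov's. Our proof of normality is a shortening rather than a new method: it applies the projection of Hoeffding [17] once, to the centered statistic. We have not seen the leave-one-out argument with random weights elsewhere.

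Section 2 defines the estimators. Section 3 states the results and deduces those of [4], pointing out where the printed statements need a correction. All proofs are in the appendix.

## 2. Definition of the estimators

Let $(\mathbf X_i,\mathbf Z_i)$, $i=1,\dots,n$, $n\ge2$, be i.i.d. in $\mathbb R^2\times\mathbb R^p$ with density $f_{\mathbf X,\mathbf Z}$, and let $f$ be the density of $\mathbf Z$. Set $\Delta(\mathbf x,\mathbf y):=(x_1-y_1)(x_2-y_2)$ and

$$\tau(\mathbf z,\mathbf z'):=\mathbb E[\operatorname{sgn}\Delta(\mathbf X_1,\mathbf X_2)\mid \mathbf Z_1=\mathbf z,\mathbf Z_2=\mathbf z'].$$

The conditional Kendall's tau is $\tau(\mathbf z):=\tau(\mathbf z,\mathbf z)$.

For a kernel $K$ and a bandwidth $h$, write $K_h:=h^{-p}K(\cdot/h)$ and $K_i:=K_h(\mathbf Z_i-\mathbf z)$. Let $\hat f(\mathbf z):=n^{-1}\sum_iK_i$ and $w_i:=K_i/\sum_jK_j$. The estimators of [4] are

$$\hat\tau^{(k)}(\mathbf z):=\sum_{i,j}w_iw_j\,g_k(\mathbf X_i,\mathbf X_j),\quad k=1,2,3,\qquad \tilde\tau(\mathbf z):=\frac{\hat\tau^{(2)}(\mathbf z)}{1-\sum_iw_i^2},$$

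where

$$g_1:=4\cdot\mathbf 1\{x_1<y_1,x_2<y_2\}-1,\qquad g_2:=\operatorname{sgn}\Delta,\qquad g_3:=1-4\cdot\mathbf 1\{x_1<y_1,x_2>y_2\}.$$

They are given arbitrary values when a denominator vanishes.

The double sums do not change if $g_k$ is replaced by its symmetrized version $g_k^*$. We have $g_1^*=2\cdot\mathbf 1\{\Delta>0\}-1$, $g_2^*=g_2$ and $g_3^*=1-2\cdot\mathbf 1\{\Delta<0\}$. These functions are bounded by one and coincide when $\Delta\ne0$.

For a bounded symmetric function $\psi$, set

$$V_{\mathbf z}(\psi):=\frac1{n^2}\sum_{i,j}K_iK_j\psi(\mathbf X_i,\mathbf X_j),\qquad \bar V_{\mathbf z}(\psi):=V_{\mathbf z}(\psi)-\mathbb EV_{\mathbf z}(\psi).$$

In particular, $V_{\mathbf z}(1)=\hat f^2(\mathbf z)$. With $c_1=c_3:=4$, $c_2:=2$ and $\varphi:=(g_k^*-\tau(\mathbf z))/c_k$, we get

$$\hat\tau^{(k)}(\mathbf z)-\tau(\mathbf z)=\frac{c_kV_{\mathbf z}(\varphi)}{\hat f^2(\mathbf z)},\qquad |\varphi|\le1,\qquad|\varphi(\mathbf x,\mathbf x)|\le\frac12. \tag{1}$$

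## 3. Theoretical results

### 3.1. Finite distance bounds

Let $\mathcal Z\subset\mathbb R^p$ be open. The following conditions are required for all $\mathbf z\in\mathcal Z$ and all the bandwidths considered.

**Assumption 3.1.** $K$ is symmetric and integrable, with $\int K=1$ and $C_K:=\|K\|_\infty<\infty$. Its moments of degrees $1,\dots,\alpha-1$ vanish, for some integer $\alpha\ge2$.

**Assumption 3.2.** $\displaystyle\int|K(\mathbf u)|\sup_{t\in[0,1]}|\partial_t^\alpha f(\mathbf z+th\mathbf u)|\,d\mathbf u\le C_{K,\alpha}h^\alpha$.

**Assumption 3.3.** $f(\mathbf z)\ge f_{\min}>0$, and $f\le f_{\max}$ on $\mathbf z+h\operatorname{supp}K$.

**Assumption 3.4.** The function $F(t):=f_{\mathbf X,\mathbf Z}(\mathbf x,\mathbf z+th\mathbf u)\,f_{\mathbf X,\mathbf Z}(\mathbf x',\mathbf z+th\mathbf u')$ satisfies

$$\int|K(\mathbf u)K(\mathbf u')|\sup_{t\in[0,1]}|F^{(\alpha)}(t)|\,d\mathbf u\,d\mathbf u'\,d\mathbf x\,d\mathbf x'\le C_{\mathbf{XZ},\alpha}h^\alpha.$$

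By the chain rule and Leibniz's rule, these conditions follow from the assumptions with the same numbers in [4]. As in the proofs of [4], the bound $f_{\max}$ and the $\alpha$-fold differentiability in $\mathbf z$ are understood to hold at all the points $\mathbf z+th\mathbf u$ reached by the kernel.

We use the notation

$$N:=nh^p,\qquad m:=f_{\max}\int|K|,\qquad v:=f_{\max}\int K^2,\qquad I(s):=\frac{Ns^2}{2v+2C_Ks/3}.$$

A change of variables gives

$$\mathbb E|K_1|\le m,\qquad h^p\,\mathbb EK_1^2\le v\le C_Km. \tag{2}$$

The next inequality is our main tool.

**Proposition 1 (Self-normalized bound).** *Assume (2), and let $A:=n^{-1}\sum_i|K_i|$. For every symmetric $\psi$ with $|\psi|\le1$ and every $s>0$,*

$$\mathbb P\Big(|\bar V_{\mathbf z}(\psi)|>(m+A)(s+C_K/N)\Big)\le4e^{-I(s)}.$$

It is proved in A.1. The biases will be controlled by

$$b:=\frac{C_{K,\alpha}h^\alpha}{\alpha!},\qquad B(\mathbf z):=\frac{C_{\mathbf{XZ},\alpha}h^\alpha}{\alpha!}+\frac{\mathbb EK_1^2}{2n}\ \le\ B:=\frac{C_{\mathbf{XZ},\alpha}h^\alpha}{\alpha!}+\frac v{2N}.$$

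**Proposition 2 (Pointwise exponential bounds).** *Under Assumptions 3.1–3.4, let $\mathbf z\in\mathcal Z$ and $t,t'>0$ with $b+t<f(\mathbf z)$. For $k=1,2,3$,*

$$\mathbb P\bigg(|\hat\tau^{(k)}(\mathbf z)-\tau(\mathbf z)|>\frac{c_k\,(B(\mathbf z)+t')}{(f(\mathbf z)-b-t)^2}\bigg)\le e^{-I(t)}+Q,$$

*for each of the following choices of $Q$:*

*(i) $Q=4e^{-I(s)}+e^{-I(r)}$, for any $r,s>0$ such that $(2m+r)(s+C_K/N)\le t'$;*

*(ii) $\displaystyle Q=2\exp\Big(-\frac{Nt'^2}{32vm^2+8C_Kmt'/3}\Big)+\exp\Big(-\frac{Nt'}{4v}\Big)$, if $t'\le mv/(3C_K)$;*

*(iii) $\displaystyle Q=2\exp\Big(-\frac{(n-1)h^{2p}t'^2}{4v^2+8C_K^2t'/3}\Big)$.*

The proof is in A.2. Let us check that this contains Propositions 3 and 4 of [4]. Both assume $b+t\le f_{\min}/2$ and $C_{\tilde K,2}h^2<f(\mathbf z)$, where $C_{\tilde K,2}$ is the constant of Assumption 3.2 for the second-order kernel $\tilde K:=K^2/\int K^2$. Both use the threshold

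$$\frac{c_k}{f^2(\mathbf z)}\Big(\frac{C_{\mathbf{XZ},\alpha}h^\alpha}{\alpha!}+\frac{3f(\mathbf z)\int K^2}{2N}+t'\Big)\Big(1+\frac{16f^2(\mathbf z)}{f_{\min}^3}(b+t)\Big).$$

Ours is smaller. Indeed, the first bound in (6) below, applied to $\tilde K$, gives $h^p\mathbb EK_1^2\le\frac32f(\mathbf z)\int K^2$. Moreover, $y:=(b+t)/f(\mathbf z)\le1/2$ satisfies $(1-y)^{-2}\le1+6y$ and $y\le f^2(\mathbf z)(b+t)/f_{\min}^3$. It remains to compare the probabilities.

- The bound of [4, Proposition 3] is $2e^{-I(t)}+Q$, with $Q$ as in (iii), plus a third positive term.
- The bound of [4, Proposition 4], with universal constants $C_2=1$ and $\alpha_2=2$, is $2e^{-I(t)}+Q$, with $Q$ as in (ii), plus a further positive term. Its conditions read $t'\le2h^pv^3/C_K^4$ and $6h^pm^2<v$. They imply $t'\le v^4/(3m^2C_K^4)\le mv/(3C_K)$.

In [4], the first exponent of (ii) is printed without its minus sign and with $t$ for $t'$. We have proved the intended, nontrivial statement.

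**Assumption 3.5.** $K$ is $\lambda$-Lipschitz for $|\cdot|_\infty$, and $\mathcal Z$ lies in a cube of side $\ell$.

**Proposition 3 (Uniform exponential bound).** *Under Assumptions 3.1–3.5, set*

$$\rho(s):=(3m+s)\Big(s+\frac{C_K}N\Big),\qquad M:=\Big\lceil\frac{18\,C_K\lambda\ell}{m\sqrt v\,h^{1+3p/2}}\Big\rceil,\qquad D:=(2M)^p.$$

*Let $s>0$ satisfy $b+\sqrt{\rho(s)}<f_{\min}$. For every $n\ge2$ and $k=1,2,3$, with probability at least $1-14De^{-I(s)}$,*

$$\sup_{\mathbf z\in\mathcal Z}|\hat\tau^{(k)}(\mathbf z)-\tau(\mathbf z)|\le\frac{c_k\,(B+\rho(s))}{(f_{\min}-b)^2-\rho(s)}.$$

This is proved in A.3, without any Vapnik–Chervonenkis condition on $K$.

Proposition 6 of [4] concerns a fixed $\mu\in(0,1)$ and large $n$, with $h\to0$. Its deviations $t$ satisfy $t\le Ch^p$ and $\sqrt N\,t\ge C'\log(1/h)$ for some positive constants $C,C'$. Uniformly over such $t$, we have $t\to0$, $Nt\to\infty$ and $\log(14D)=O(\log(1/h))=o(Nt^2)$. Take $s=t/(4m)$. Then $\rho(s)\sim3t/4$ and $I(s)\sim Nt^2/(32vm^2)$, so that, for large $n$,

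$$\mathbb P\bigg(\sup_{\mathbf z\in\mathcal Z}|\hat\tau^{(k)}(\mathbf z)-\tau(\mathbf z)|>\frac{c_k(B+t)}{(1-\mu)^2f_{\min}^2}\bigg)\le\exp\Big(-\frac{Nt^2}{33vm^2}\Big). \tag{3}$$

The threshold in [4] is larger, and the bound there is a sum of five terms. One of them is $2\exp\big(-A_2Nt^2/(256A_1^2C_K^4vm^2)\big)$, with unspecified constants $A_1,A_2$. This term alone exceeds the right-hand side of (3) for $A_1=1$ and $A_2=\min(1,C_K^4)$. These constants are universal once $C_K\ge1$. The latter is only a normalization, since replacing $(K,h)$ by $(a^pK(a\,\cdot),ah)$ leaves the estimators unchanged.

### 3.2. Asymptotic behavior

From now on, $h=h_n\to0$.

**Proposition 4 (Consistency).** *Under Assumption 3.1, suppose that $|\mathbf u|^pK(\mathbf u)\to0$ at infinity, that $f$ is positive and continuous on $\mathcal Z$, and that $\tau(\cdot,\cdot)$ is continuous on $\mathcal Z^2$. If $N\to\infty$, then $\hat\tau^{(k)}(\mathbf z)\to\tau(\mathbf z)$ in probability for every $\mathbf z\in\mathcal Z$. If $K$ is Lipschitz and $N/\log n\to\infty$, the convergence is almost sure and uniform on compact subsets of $\mathcal Z$.*

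See A.4 for the proof. The last bandwidth condition is weaker than the condition $nh^{2p}/\log n\to\infty$ of [4].

Propositions 7 and 8 of [4] assume the continuity of $\mathbf z\mapsto\tau(\mathbf z)$ only, and this is not sufficient. Let $Z$ be uniform on $(-1,1)$, let $\mathbf U$ be uniform on $[0,1]^2$ and independent of $Z$, and set $\mathbf X=\mathbf U+(2,2)\mathbf 1\{Z>0\}$. Then $\tau(z)=0$ for all $z$, but $\tau(z,z')=1$ when $zz'<0$. Hence $\mathbb EV_0(g_2)/\mathbb EV_0(1)\to1/2$, and $\hat\tau^{(2)}(0)\to1/2$ in probability by Proposition 1.

**Assumption 3.6.** $K$ has compact support, $nh^p\to\infty$ and $nh^{p+2\alpha}\to0$.

**Proposition 5 (Joint asymptotic normality).** *Under Assumptions 3.1, 3.4 and 3.6, suppose that $f$ and all the functions $f_{\mathbf X,\mathbf Z}(\mathbf x,\cdot)$ are continuous on $\mathcal Z$. Let $\mathbf z'_1,\dots,\mathbf z'_{n'}$ be distinct points of $\mathcal Z$ where $f>0$, and let $\hat\tau$ be any of $\hat\tau^{(1)},\hat\tau^{(2)},\hat\tau^{(3)},\tilde\tau$. Then*

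$$\sqrt{nh^p}\,\big(\hat\tau(\mathbf z'_i)-\tau(\mathbf z'_i)\big)_{i\le n'}\xrightarrow{\ D\ }\mathcal N(0,\mathbb H),$$

*where $\mathbb H$ is diagonal and*

$$\mathbb H_{ii}=\frac{4\int K^2}{f(\mathbf z'_i)}\Big\{\mathbb E\big[g_k^*(\mathbf X_1,\mathbf X_3)g_k^*(\mathbf X_2,\mathbf X_3)\mid\mathbf Z_1=\mathbf Z_2=\mathbf Z_3=\mathbf z'_i\big]-\tau^2(\mathbf z'_i)\Big\}.$$

The proof is in A.5. The matrix $\mathbb H$ does not depend on $k$, and it is the one reached at the end of the proof of [4, Proposition 9]. The statement there has $g_k$ for $g_k^*$, which is a misprint for $k=1,3$: under conditional independence, the braces would equal $7/9$ instead of $1/9$.

## Appendix A: Proofs

Say that $S$ is an *average of type* $(q,\sigma^2,c)$ if $S=q^{-1}\sum_i(Y_i-\mathbb EY_i)$, for at most $q$ independent variables with $|Y_i|\le c$ and $\mathbb EY_i^2\le\sigma^2$. Then $-S$ is of the same type. All our exponential bounds come from the next lemma, which is Bernstein's inequality when there is one term with a constant weight.

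**Lemma 6.** *Let $(\pi_j,S_j)$ be finitely many pairs of random variables, with $\pi_j\ge0$ and $\sum_j\pi_j\ge m_0$ for a constant $m_0>0$. Suppose that, for each $j$, conditionally on some $\sigma$-field for which $\pi_j$ is measurable, $S_j$ is an average of type $(q,\sigma^2,c)$. Then, for $s>0$,*

$$\mathbb P\Big(\sum_j\pi_jS_j>s\sum_j\pi_j\Big)\le\frac{\sum_j\mathbb E\pi_j}{m_0}\exp\Big(-\frac{qs^2}{2\sigma^2+2cs/3}\Big).$$

*Proof.* Let $\xi:=s/(\sigma^2+cs/3)$, so that $\xi c<3$. Since $\log y\le y-1$ and $l!\ge2\cdot3^{l-2}$ for $l\ge2$, each summand $Y$ satisfies

$$\log\mathbb Ee^{\xi(Y-\mathbb EY)}\le\mathbb E[e^{\xi Y}-1-\xi Y]\le\frac{\xi^2\sigma^2}{2(1-\xi c/3)}=\frac{\xi s}2.$$

By conditioning, $\mathbb E[\pi_je^{q\xi(S_j-s)}]\le e^{-q\xi s/2}\,\mathbb E\pi_j$. On the event considered, $e^y\ge1+y$ gives

$$\sum_j\pi_je^{q\xi(S_j-s)}\ge\sum_j\pi_j\ge m_0.$$

Markov's inequality concludes. $\square$

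### A.1. Proof of Proposition 1

Set

$$a(\mathbf x):=\mathbb E[K_1\psi(\mathbf X_1,\mathbf x)],\qquad\theta:=\mathbb E[K_1a(\mathbf X_1)],\qquad L:=\frac1n\sum_j\big(K_ja(\mathbf X_j)-\theta\big). \tag{4}$$

Note that $|a|\le m$ and $\theta=\mathbb E[K_1K_2\psi(\mathbf X_1,\mathbf X_2)]$. Take $\pi_0:=m$, $S_0:=(1-1/n)L/m$ and, for $j=1,\dots,n$,

$$\pi_j:=\frac{|K_j|}n,\qquad S_j:=\frac{\operatorname{sgn}K_j}n\sum_{i:\,i\ne j}\big(K_i\psi(\mathbf X_i,\mathbf X_j)-a(\mathbf X_j)\big).$$

The terms $K_ja(\mathbf X_j)$ cancel in the weighted sum, so that

$$\sum_{j=0}^n\pi_jS_j=\frac1{n^2}\sum_{i\ne j}\big(K_iK_j\psi(\mathbf X_i,\mathbf X_j)-\theta\big),\qquad\sum_{j=0}^n\pi_j=m+A. \tag{5}$$

By (2), $S_0$ is an average of type $(n,v/h^p,C_K/h^p)$, and so is $S_j$ given $(\mathbf X_j,\mathbf Z_j)$. Moreover, $m+A\ge m$ and $\mathbb E[m+A]\le2m$. Lemma 6, applied with both signs, shows that the first sum in (5) exceeds $(m+A)s$ in absolute value with probability at most $4e^{-I(s)}$.

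That sum is the off-diagonal part of $\bar V_{\mathbf z}(\psi)$. The diagonal part is at most $n^{-2}\sum_j(K_j^2+\mathbb EK_j^2)\le(A+m)C_K/N$ in absolute value. $\square$

### A.2. Proof of Proposition 2

We first bound the biases. With $\theta$ defined by (4) for $\psi=\varphi$, we claim that

$$|\mathbb E\hat f(\mathbf z)-f(\mathbf z)|\le b,\qquad|\theta|\le C_{\mathbf{XZ},\alpha}h^\alpha/\alpha!,\qquad|\mathbb EV_{\mathbf z}(\varphi)|\le B(\mathbf z). \tag{6}$$

Indeed, $\theta=\int\varphi(\mathbf x,\mathbf x')K(\mathbf u)K(\mathbf u')F(1)$. Expand $F$ at zero by Taylor's formula. The terms of orders $1,\dots,\alpha-1$ vanish after integration in $(\mathbf u,\mathbf u')$, by Assumption 3.1. The constant term vanishes after integration in $(\mathbf x,\mathbf x')$, by the definition of $\tau(\mathbf z)$. Assumption 3.4 bounds the remainder, which gives the second claim. The same expansion of $t\mapsto f(\mathbf z+th\mathbf u)$ gives the first. The third follows from (1) and

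$$\mathbb EV_{\mathbf z}(\varphi)=(1-1/n)\theta+\mathbb E[K_1^2\varphi(\mathbf X_1,\mathbf X_1)]/n.$$

By (6) and Bernstein's inequality, $\hat f(\mathbf z)\ge f(\mathbf z)-b-t$ with probability at least $1-e^{-I(t)}$. In view of (1), it remains to show that $\mathbb P(|\bar V_{\mathbf z}(\varphi)|>t')\le Q$.

*Case (i).* Bernstein's inequality gives $\mathbb P(A>m+r)\le e^{-I(r)}$. By Proposition 1, for every symmetric $\psi$ with $|\psi|\le1$,

$$\mathbb P\big(|\bar V_{\mathbf z}(\psi)|>(2m+r)(s+C_K/N)\big)\le4e^{-I(s)}+e^{-I(r)}. \tag{7}$$

*Case (ii).* This is a special case of (i). Let $s_0:=t'/(4m)\le v/(12C_K)$. The first term of $Q$ is $2e^{-I(s_0)}$, and we may assume that it is less than one. Then $Ns_0^2>v$, whence $C_K/N\le s_0/12$. The choice $r=m/2$, $s=3s_0/2$ is therefore allowed in (i), because $\frac52\cdot\frac{19}{12}\le4$.

Since $C_Ks_0\le v/12$, we have $I(s)\ge Ns_0^2/v\ge2I(s_0)$. Thus $4e^{-I(s)}\le(2e^{-I(s_0)})^2\le2e^{-I(s_0)}$. Finally, $v\le C_Km$ and $m/C_K\ge3t'/v$ give $I(r)\ge3Nm/(28C_K)\ge Nt'/(4v)$.

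*Case (iii).* We use Hoeffding's pairing, with the diagonal absorbed in the kernel.

**Lemma 7.** *Let $H_{ij}$ be the value at observations $i$ and $j$ of a symmetric function bounded by $c$, and let $W:=n^{-2}\sum_{i,j}H_{ij}$. If $(1-1/n)\mathbb EH_{12}^2+\mathbb EH_{11}^2/n\le\sigma^2$, then, for $t>0$,*

$$\mathbb P(|W-\mathbb EW|>t)\le2\exp\Big(-\frac{\lfloor n/2\rfloor t^2}{2\sigma^2+2ct/3}\Big).$$

*In particular, this probability is at most $2\exp(-nt^2/(10c^2))$.*

*Proof.* $W$ is the mean over $i\ne j$ of $H'_{ij}:=(1-1/n)H_{ij}+(H_{ii}+H_{jj})/(2n)$. By convexity, $|H'_{ij}|\le c$ and $\mathbb E(H'_{ij})^2\le\sigma^2$. With $q:=\lfloor n/2\rfloor$, $W$ is also the mean, over all permutations $\nu$ of $\{1,\dots,n\}$, of $q^{-1}\sum_{l\le q}H'_{\nu(2l-1),\nu(2l)}$. Apply Lemma 6 with equal constant weights. For the last claim, take $\sigma=c$, and note that $q\ge n/3$ and that only $t\le2c$ matters. $\square$

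Take $H_{ij}=K_iK_j\varphi(\mathbf X_i,\mathbf X_j)$. By (1) and (2), we may choose $c=C_K^2h^{-2p}$ and $\sigma^2=v^2h^{-2p}+c^2/(4n)$. This gives

$$\mathbb P(|\bar V_{\mathbf z}(\varphi)|>t')\le2\exp\Big(-\frac{(n-1)t'^2}{4v^2h^{-2p}+c^2/n+4ct'/3}\Big).$$

If $c/n\le4t'/3$, the right-hand side is at most $Q$. Otherwise, $Q\ge2e^{-3nt'/(8c)}\ge2e^{-9/32}>1$. $\square$

### A.3. Proof of Proposition 3

It is enough to prove that, for every symmetric $\psi$ with $|\psi|\le1$,

$$\mathbb P\Big(\sup_{\mathbf z\in\mathcal Z}|\bar V_{\mathbf z}(\psi)|>\rho(s)\Big)\le7De^{-I(s)}. \tag{8}$$

Indeed, apply (8) to $g_k^*$ and to $1$. Outside the two exceptional events, for every $\mathbf z$, we have $|\bar V_{\mathbf z}(\varphi)|\le2\rho(s)/c_k\le\rho(s)$ and

$$\hat f^2(\mathbf z)\ge\mathbb E\hat f^2(\mathbf z)-\rho(s)\ge(f_{\min}-b)^2-\rho(s).$$

The result then follows from (1) and (6).

To prove (8), we may assume that $2^pe^{-I(s)}\le1/2$, since $D\ge2^p$. Let $\delta:=\ell/M$. For $l\ge0$, cut the cube into $(2^lM)^p$ cells of side $2^{-l}\delta$, the partitions being nested. Choose a point of $\mathcal Z$ in each cell that meets $\mathcal Z$, and let $\mathbf z_l$ be the point chosen in the level-$l$ cell of $\mathbf z$. Omitting $\psi$, we have by continuity

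$$\bar V_{\mathbf z}=\bar V_{\mathbf z_0}+\sum_{l\ge1}(\bar V_{\mathbf z_l}-\bar V_{\mathbf z_{l-1}}).$$

By (7) with $r=s$, all the $|\bar V_{\mathbf z_0}|$ are at most $(2m+s)(s+C_K/N)$, except with probability at most $5M^pe^{-I(s)}\le3De^{-I(s)}$.

The map $\mathbf z\mapsto K_iK_j$ is Lipschitz with constant $\Lambda:=2C_K\lambda h^{-2p-1}$, and $M$ was chosen so that $81\Lambda^2\delta^2\le m^2v/h^p$. The last claim of Lemma 7, with $c=2^{1-l}\Lambda\delta$, gives

$$\mathbb P\big(|\bar V_{\mathbf z_l}-\bar V_{\mathbf z_{l-1}}|>ms\,l\,2^{-l-1}\big)\le2\exp\Big(-\frac{nm^2s^2l^2}{160\Lambda^2\delta^2}\Big)\le2e^{-lI(s)}.$$

There are at most $(2^lM)^p$ increments at level $l$. The probability that some increment exceeds its threshold is thus at most $2M^p\sum_{l\ge1}(2^pe^{-I(s)})^l\le4De^{-I(s)}$. The thresholds add up to $ms$, and (8) follows. $\square$

### A.4. Proof of Proposition 4

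Let $\mathcal C\subset\mathcal Z$ be compact. For every $\eta>0$,

$$\sup_{|\mathbf y|>\eta}|K_h(\mathbf y)|\le\eta^{-p}\sup_{|\mathbf u|>\eta/h}|\mathbf u|^p|K(\mathbf u)|\to0.$$

Hence the contribution of $\{|\mathbf Z_1-\mathbf z|>\eta\}$ to $\mathbb E|K_1|$ tends to zero uniformly. Since $f$ is bounded near $\mathcal C$, (2) holds on $\mathcal C$ for large $n$, with some constant $m$ and $v=C_Km$. By the uniform continuity of $f$ and $\tau(\cdot,\cdot)$ near $\mathcal C$ and $\mathcal C^2$, we also have, uniformly on $\mathcal C$,

$$\mathbb EK_1\to f(\mathbf z),\qquad c_k\theta=\mathbb E\big[K_1K_2\big(\tau(\mathbf Z_1,\mathbf Z_2)-\tau(\mathbf z)\big)\big]\to0.$$

Thus $\mathbb EV_{\mathbf z}(\varphi)\to0$ and $\mathbb EV_{\mathbf z}(1)\to f^2(\mathbf z)$, uniformly on $\mathcal C$.

Inequalities (7) and (8) use no property of the law other than (2). The first gives $\bar V_{\mathbf z}(\psi)\to0$ in probability, for $\psi=g_k^*$ and $\psi=1$. If $N/\log n\to\infty$, then $\log D=O(\log n)$, and the bound (8) on $\mathcal C$ is summable in $n$ for each fixed $s$. We conclude by (1) and the Borel–Cantelli lemma. $\square$

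### A.5. Proof of Proposition 5

Let $\mathbf z$ be one of the $\mathbf z'_i$. Since $K$ has compact support and $f$ is continuous, (2) holds for large $n$ with a local bound $f_{\max}$. Also, $\hat f(\mathbf z)\to f(\mathbf z)$ in probability, because its mean converges and its variance is at most $v/N$. It follows that $\sum_iw_i^2=O_P(1/N)$, so it suffices to treat $\hat\tau^{(k)}$.

Use the notation (4) with $\psi=\varphi$, and set

$$R_{ij}:=K_iK_j\varphi(\mathbf X_i,\mathbf X_j)-K_ia(\mathbf X_i)-K_ja(\mathbf X_j)+\theta.$$

Then

$$V_{\mathbf z}(\varphi)=\Big(1-\frac1n\Big)(\theta+2L)+\frac1{n^2}\sum_{i\ne j}R_{ij}+\frac1{n^2}\sum_iK_i^2\varphi(\mathbf X_i,\mathbf X_i).$$

For $i\ne j$, $R_{ij}$ has mean zero given either observation. Hence the $R_{ij}$, $i<j$, are orthogonal, and $\mathbb ER_{12}^2\le\mathbb E[K_1^2K_2^2]\le v^2h^{-2p}$ by Pythagoras' theorem. The last two terms are therefore $O(1/N)$ in $L^1$. Moreover, $\sqrt N\theta\to0$ by Assumption 3.6 and the second bound in (6), which uses only Assumptions 3.1 and 3.4. As $\operatorname{Var}(\sqrt NL)\le vm^2$, (1) yields

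$$\sqrt N\big(\hat\tau^{(k)}(\mathbf z)-\tau(\mathbf z)\big)=\frac{2c_k}{f^2(\mathbf z)}\sum_{j=1}^n\sqrt{\frac{h^p}n}\,\big(K_ja(\mathbf X_j)-\theta\big)+o_P(1). \tag{9}$$

The summands are independent, centered, and bounded by $2C_Km/\sqrt N\to0$. By the multivariate Lindeberg theorem, we only have to find the limiting covariances of these sums at the points $\mathbf z'_i$.

At two distinct points, the kernel windows are eventually disjoint. The covariance is then $O(h^p)$ and tends to zero.

At a single point, our continuity assumptions and Scheffé's lemma show that $f_{\mathbf X,\mathbf Z}(\cdot,\mathbf z')\to f_{\mathbf X,\mathbf Z}(\cdot,\mathbf z)$ in $L^1(\mathbb R^2)$ as $\mathbf z'\to\mathbf z$. Consequently, uniformly in $\mathbf x$,

$$a(\mathbf x)\to\frac{f(\mathbf z)}{c_k}\big(\gamma(\mathbf x)-\tau(\mathbf z)\big),\qquad\text{where }\gamma(\mathbf x):=\mathbb E[g_k^*(\mathbf X,\mathbf x)\mid\mathbf Z=\mathbf z].$$

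For the same reason, the variance of the sum in (9) satisfies

$$\int K^2(\mathbf u)a^2(\mathbf x)f_{\mathbf X,\mathbf Z}(\mathbf x,\mathbf z+h\mathbf u)\,d\mathbf x\,d\mathbf u-h^p\theta^2\ \longrightarrow\ \frac{f^3(\mathbf z)\int K^2}{c_k^2}\operatorname{Var}\big(\gamma(\mathbf X)\mid\mathbf Z=\mathbf z\big).$$

This conditional variance is the expression in braces in Proposition 5. Multiplying by $4c_k^2/f^4(\mathbf z)$ gives $\mathbb H_{ii}$. $\square$
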